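# How simply can a threshold gate learn fast?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass and Turán proved that a threshold gate with $d$ inputs from $\{0,\dots,n-1\}$ can be learned on-line with $O(d^2(\log d+\log n))$ errors, by a deterministic algorithm that uses threshold gates as hypotheses and runs in time polynomial in $d$ and $\log n$. Their proof rests on Vaidya's volumetric cutting plane method. We give a short self-contained proof of the full theorem, including the bound on the number of bit operations. The learner stores its counterexamples with integer multiplicities and keeps their weighted sum almost fixed. This bounds a certain determinant, and one elementary estimate shows that each error multiplies the determinant by a constant greater than 1. No volume inequality, barrier function, Newton iteration or convex programming subroutine is used.

## 1. Introduction.

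A *threshold gate* with weights $\mathbf v\in\mathbf R^d$ and threshold $t\in\mathbf R$ accepts those inputs $\mathbf x\in\{0,\dots,n-1\}^d$ for which $\mathbf v^T\mathbf x\ge t$. The accepted set is called a *halfspace*, and $\mathrm{HALFSPACE}_n^d$ is the class of all such sets. A gate learns an unknown halfspace by changing its parameters whenever it is shown an input that it misclassifies. One would like it to make few errors and to compute little between them.

The main theorem of Maass and Turán (1994, Theorem 3.3) says that $O(d^2(\log d+\log n))$ errors and polynomial time suffice. They reduce the problem to finding a point in a convex body given by a separation oracle, and then quote the algorithm of Vaidya (1989). For the numerical precision that this algorithm needs they refer to a personal communication. Nearly all of the difficulty lies in the quoted result. Its proof involves estimates for the Hessian of the volumetric barrier, Newton steps that restore the center, and a rule for deleting constraints (see Anstreicher (1997), or Section 2.3 of Bubeck (2015)).

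Other optimization methods can be put into the same reduction. The ellipsoid method is elementary, but it loses a factor $d$. The center of gravity method gives the right error bound by the inequality of Grünbaum (1960), but its polynomial time version is randomized and depends on the mixing of random walks (Bertsimas and Vempala (2004)). The method of inscribed ellipsoids (Tarasov, Khachiyan and Erlikh (1988)) gives the full theorem. It needs both a volume inequality for maximal inscribed ellipsoids and a polynomial time algorithm for approximating them (see Khachiyan and Todd (1993)). The methods of Lee, Sidford and Wong (2015), Ene and Nguyen (2026) and Obozov and Gasnikov (2026) aim at speed. They retain a barrier and a recentering procedure, and the last two are analyzed in exact real arithmetic.

In this paper we prove the theorem directly. The algorithm has three steps, and its analysis consists of three lemmas and the standard bound on the size of weights. It maintains no convex body and searches for no center. Its hypothesis is the solution of a linear system, and the size of all numbers is kept under control by rounding multiplicities up to integers. Besides basic linear algebra we use two textbook facts: a nonempty polyhedron that contains no line has a vertex, and a nonsingular rational matrix can be inverted exactly in polynomial time (Schrijver (1986)).

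Several ingredients are borrowed. The hypothesis is a reweighted form of that of the second-order perceptron (Cesa-Bianchi, Conconi and Gentile (2005)). Pairing a sum of counterexamples with the target weights goes back to the perceptron convergence proof (Novikoff (1962)). Progress is measured, as in Vaidya (1989), by the determinant of a weighted sum of rank one matrices. Our weighting is an approximate form of the $\ell_1$ weights of Lewis (1978). The monotonicity and the extremal property of these weights, which lie behind Lemma 3.2 and the first half of Lemma 3.4, can be found in Cohen and Peng (2015). Lewis weights were used for linear programming by Lee and Sidford (2019). The closest cutting plane method is that of inscribed ellipsoids, whose Lagrange multipliers play a role similar to our multiplicities. What appears to be new is the exchange step of Section 3, together with the observation that it makes constant progress without any centering.

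Section 2 fixes the model and the notation. The algorithm and its analysis are in Section 3, and Section 4 mentions two remaining questions. The bound on the weights is proved in the Appendix.

## 2. Definitions.

We use the model of Angluin (1988). Let $d\ge1$, $n\ge2$ and $X=\{0,\dots,n-1\}^d$. A *target* $C\in\mathrm{HALFSPACE}_n^d$ is hidden from the learner. In each round the learner proposes a *hypothesis* $H\in\mathrm{HALFSPACE}_n^d$. If $H=C$, the process ends. Otherwise the learner has made an *error*, and it is given an arbitrary *counterexample* $\mathbf x\in H\triangle C$. The least worst-case number of errors achievable by a deterministic learner is denoted by $LC(\mathrm{HALFSPACE}_n^d)$.

We write $|\mathbf y|$ for the Euclidean length of a vector $\mathbf y$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. If $A$ is positive definite, this implies $B^{-1}\preceq A^{-1}$.

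## 3. An elementary on-line learning algorithm for threshold gates.

We begin with the usual passage to homogeneous inequalities with positive weights. Put $D=2d+2$ and $\phi(\mathbf x)=(\mathbf x,1,-\mathbf x,-1)\in\mathbf Z^D$. The set of *examples* for the target $C$ is

$$E=\{\phi(\mathbf x)\mid \mathbf x\in C\}\ \cup\ \{-\phi(\mathbf x)\mid \mathbf x\in X\setminus C\}\ \cup\ \{\mathbf e_1,\dots,\mathbf e_D\},$$

where the $\mathbf e_j$ are the unit vectors. A vector $\mathbf w\in\mathbf R^D$ stands for the hypothesis $H=\{\mathbf x\in X\mid \mathbf w^T\phi(\mathbf x)\ge0\}$, which is a halfspace because $\phi$ is affine. Given a counterexample $\mathbf x$, the learner forms $\mathbf a=\phi(\mathbf x)$ if $\mathbf x\notin H$, and $\mathbf a=-\phi(\mathbf x)$ if $\mathbf x\in H$. Thus *every error yields an example $\mathbf a\in E$ with $\mathbf w^T\mathbf a\le0$.*

**Lemma 3.1.** Let $R=(Dn)^{D+1}$. There is a $\mathbf u\in\mathbf R^D$ such that every $\mathbf a\in E$ satisfies $1\le\mathbf u^T\mathbf a\le R$ and $1\le|\mathbf a|\le R$.

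This is a consequence of Cramer's rule, and the Appendix gives the proof.

The idea of the algorithm is as follows. The learner holds a positive combination $\mathbf c=\sum_i\lambda_i\mathbf a_i$ of examples. By Lemma 3.1 the total multiplicity $\sum_i\lambda_i$ is at most $\mathbf u^T\mathbf c$. After an error the learner inserts a multiple $\mathbf b$ of the new example and withdraws the same vector $\mathbf b$ from the old ones, so that $\mathbf c$ stays fixed. The examples nevertheless become more spread out, as measured by a determinant. If $\mathbf b$ has length $\beta$ in a suitable norm, the insertion gains an amount of order $\beta$. The hypothesis $\mathbf w$ is chosen so that the withdrawal costs about $\mathbf w^T\mathbf b+O(\beta^2)$, and after an error we have $\mathbf w^T\mathbf b\le0$.

**Algorithm: the exchange rule.**

Let $\eta=1/(50D)$. The learner keeps a list of examples $\mathbf a_1,\dots,\mathbf a_m$ with integer *multiplicities* $\lambda_1,\dots,\lambda_m$. At the start the list is $\mathbf e_1,\dots,\mathbf e_D$, and all multiplicities are 1. In each round the learner also computes coefficients $\nu_1,\dots,\nu_m\ge1$. Their current values define

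$$M=\sum_{i=1}^m\nu_i\,\mathbf a_i\mathbf a_i^T\qquad\text{and}\qquad\|\mathbf y\|=\sqrt{\mathbf y^TM^{-1}\mathbf y}.$$

Since the list contains the unit vectors, $M\succeq I$. A round consists of three steps.

1. *Balance.* Set all $\nu_i$ to 1. As long as some $i$ satisfies $(1+\eta)\,\nu_i\|\mathbf a_i\|\le\lambda_i$, multiply the first such $\nu_i$ by $1+\eta$ and recompute $M$.

2. *Propose* the hypothesis $\mathbf w=M^{-1}\sum_i\lambda_i\mathbf a_i$. If it is wrong, let $\mathbf a$ be the resulting example.

3. *Exchange.* Let $\mathbf b=\tau\mathbf a$, where $\tau\in\{2^k\mid k\in\mathbf Z\}$ is chosen so that $\frac1{12}<\|\mathbf b\|\le\frac16$. Replace each $\lambda_i$ by $\lceil\lambda_i-\nu_i\,\mathbf a_i^TM^{-1}\mathbf b\rceil$. Then append $\mathbf a$ to the list with multiplicity $\lceil\tau\rceil$.

The first two lemmas show that the algorithm is well defined and that $M$ stays small. We write $L=\sum_i\lambda_i|\mathbf a_i|$.

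**Lemma 3.2.** Suppose that all $\lambda_i\ge1$. Then $\operatorname{tr}M\le L^2$ throughout step 1. The step ends after $O(mD\log L)$ multiplications, and then

$$\nu_i\|\mathbf a_i\|\ \le\ \lambda_i\ \le\ (1+\eta)\,\nu_i\|\mathbf a_i\|\qquad\text{for all }i.\tag{1}$$

**Proof.** For $\mathbf y=M^{-1}\mathbf a_i$ we have $\|\mathbf a_i\|^2=\mathbf y^TM\mathbf y\ge(\mathbf y^T\mathbf a_i)^2=\|\mathbf a_i\|^4$. Hence $\|\mathbf a_i\|\le1$, and the left inequality in (1) holds at the beginning. Each multiplication preserves it, because enlarging $M$ can only decrease the norms. Since $M\preceq(\operatorname{tr}M)I$, we also have $|\mathbf a_i|\le\|\mathbf a_i\|\sqrt{\operatorname{tr}M}$. Therefore at all times

$$\operatorname{tr}M=\sum_i\nu_i|\mathbf a_i|^2\le\sqrt{\operatorname{tr}M}\,\sum_i\nu_i\|\mathbf a_i\|\,|\mathbf a_i|\le L\sqrt{\operatorname{tr}M}.$$

Thus $\nu_i\le\operatorname{tr}M\le L^2$, so each $\nu_i$ is multiplied $O(D\log L)$ times. The stopping rule gives the right inequality in (1). □

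**Lemma 3.3.** In every round all $\lambda_i\ge1$, and $L\le(mR)^2$.

**Proof.** By the Cauchy–Schwarz inequality and (1), step 3 subtracts at most $\nu_i\|\mathbf a_i\|\|\mathbf b\|\le\lambda_i/6$ from $\lambda_i$. By induction the multiplicities therefore remain positive integers. Without the rounding, step 3 would leave $\sum_i\lambda_i\mathbf a_i$ unchanged, since it adds $\tau\mathbf a=\mathbf b$ and subtracts

$$\sum_i\nu_i\,\mathbf a_i\mathbf a_i^TM^{-1}\mathbf b=\mathbf b.$$

Hence step 3 increases $\sum_i\lambda_i\mathbf u^T\mathbf a_i$ by at most $(m+1)R$. This sum is at most $DR$ when $m=D$, so it is always at most $m^2R$. As $|\mathbf a_i|\le R\le R\,\mathbf u^T\mathbf a_i$, we get $L\le m^2R^2$. □

The third lemma shows that every error makes $M$ grow.

**Lemma 3.4.** Let $M$ and $M'$ be the matrices produced by step 1 in two consecutive rounds. Then $\det M'\ge e^{1/16}\det M$.

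**Proof.** Primes refer to the later round. Applying one invertible linear map to all examples changes neither the ratio of the two determinants nor the inner products defined by $M^{-1}$ and $M'^{-1}$. By the spectral theorem we may therefore assume that

$$M=I,\qquad M'=\operatorname{diag}(s_1^{-2},\dots,s_D^{-2})\quad\text{with all }s_j>0.$$

Now $\|\cdot\|$ is the Euclidean norm, and the Cauchy–Schwarz inequality gives

$$\|\mathbf y\|'=\Big(\sum_js_j^2y_j^2\Big)^{1/2}\ \ge\ \frac1{\|\mathbf y\|}\sum_js_jy_j^2\qquad(\mathbf y\ne\mathbf 0).\tag{2}$$

For $i\le m$ and $j\le D$ let $a_{ij}$ be the $j$-th coordinate of $\mathbf a_i$, and put

$$\beta=\|\mathbf b\|,\qquad p_{ij}=\nu_ia_{ij}^2,\qquad q_j=\frac{b_j^2}{\beta},\qquad\delta_i=\frac{\mathbf a_i^T\mathbf b}{\|\mathbf a_i\|}.$$

Then $|\delta_i|\le\beta\le\frac16$, and $\sum_ip_{ij}=1$ for every $j$ because $M=I$.

We estimate $\sum_{i\le m+1}\lambda_i'\|\mathbf a_i\|'$ from both sides. By (1) for the later round it is at most $(1+\eta)\sum_i\nu_i'\,\mathbf a_i^TM'^{-1}\mathbf a_i=(1+\eta)\operatorname{tr}(M'^{-1}M')=(1+\eta)D$. By (1) for the earlier round, step 3 gives $\lambda_i'\ge\nu_i\|\mathbf a_i\|(1-\delta_i)$ for $i\le m$, and the last term of the sum is at least $\|\mathbf b\|'$. Applying (2) to the $\mathbf a_i$ and to $\mathbf b$, we obtain

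$$(1+\eta)D\ \ge\ \sum_{i,j}p_{ij}s_j(1-\delta_i)+\sum_js_jq_j\ =\ \sum_{i,j}p_{ij}\,s_j(1+q_j-\delta_i).$$

Next we use $z\ge1+\ln z$ for $z>0$, and $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$. Together with $(q_j-\delta_i)^2\le2q_j^2+2\delta_i^2$ they give

$$(1+\eta)D\ \ge\ \sum_{i,j}p_{ij}\big(1+\ln s_j+q_j-2q_j^2-\delta_i-2\delta_i^2\big).\tag{3}$$

It remains to add up the terms. Since $q_j\ge0$ and $\sum_jq_j=\beta$, those that do not involve $\delta_i$ contribute

$$\sum_j\big(1+\ln s_j+q_j-2q_j^2\big)\ \ge\ D-\tfrac12\ln\det M'+\beta-2\beta^2.$$

For the other two terms we use $\sum_jp_{ij}=\nu_i\|\mathbf a_i\|^2$. First,

$$\sum_{i,j}p_{ij}\delta_i^2=\sum_i\nu_i(\mathbf a_i^T\mathbf b)^2=\mathbf b^TM\mathbf b=\beta^2.$$

Second, the hypothesis was wrong on $\mathbf a$, so $\sum_i\lambda_i\mathbf a_i^T\mathbf b\le0$. With (1) this yields

$$\sum_{i,j}p_{ij}\delta_i=\sum_i\nu_i\|\mathbf a_i\|\,\mathbf a_i^T\mathbf b\ \le\ \sum_i\big(\nu_i\|\mathbf a_i\|-\lambda_i\big)\,\mathbf a_i^T\mathbf b\ \le\ \eta\beta\sum_i\nu_i\|\mathbf a_i\|^2=\eta\beta D.$$

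Substituting in (3), and recalling that $\frac1{12}<\beta\le\frac16$ and $\eta D=\frac1{50}$, we conclude that

$$\tfrac12\ln\det M'\ \ge\ \beta-4\beta^2-\eta D(1+\beta)\ \ge\ \tfrac1{18}-\tfrac7{300}\ >\ \tfrac1{32}.\qquad\square$$

Comparing the growth of $M$ with its upper bound gives the theorem of Maass and Turán.

**Theorem 3.5.** $LC(\mathrm{HALFSPACE}_n^d)=O\big(d^2(\log d+\log n)\big)$. The exchange rule attains this bound, and its total number of bit operations is polynomial in $d$ and $\log n$.

**Proof.** In the first round $\det M\ge1$. After $N$ errors the list has length $m=D+N$, and by Lemmas 3.2–3.4 the next balanced matrix satisfies

$$e^{N/16}\le\det M\le(\operatorname{tr}M)^D\le\big((D+N)R\big)^{4D}.$$

Take logarithms and apply $\ln z\le z-1$ to $z=(D+N)/(128D)$. This gives $N\le64D\ln(128DR)+N/2$, and so

$$N\le128D\ln(128DR)=O\big(d^2(\log d+\log n)\big).$$

Consequently $m$, $\log L$ and the number of multiplications in step 1 are polynomial in $d$ and $\log n$. Only the examples and the integers $\lambda_i\le L$ are carried from one round to the next. Within a round each $\nu_i$ is a power of $1+\frac1{50D}$ with exponent $O(D\log L)$. Thus $M$ is always a rational matrix of polynomial length, and $M^{-1}$, $\mathbf w$, $\tau$ and the new multiplicities can be computed exactly in polynomial time. Norms occur only in comparisons, which are carried out on their squares. □

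## 4. Some open problems.

Maass and Turán (1994) also proved the lower bound $LC(\mathrm{HALFSPACE}_n^d)\ge\binom d2\log n$. For fixed $n$ this differs from Theorem 3.5 by a factor of order $\log d$. The present argument does not remove that factor, which enters through the size of $R$. Can a polynomial time learner with halfspaces as hypotheses avoid it?

We have made no attempt to lower the degree of the polynomial in the running time, and the exchange rule stores every counterexample. Vaidya's method keeps only $O(d)$ of them. It would be interesting to achieve this with an equally short proof.

## REFERENCES

ANGLUIN, D. (1988). Queries and concept learning. *Machine Learning,* **2**, 319–342.

ANSTREICHER, K.M. (1997). On Vaidya's volumetric cutting plane method for convex programming. *Mathematics of Operations Research,* **22**, 63–89.

BERTSIMAS, D. AND VEMPALA, S. (2004). Solving convex programs by random walks. *Journal of the ACM,* **51**, 540–556.

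BUBECK, S. (2015). Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning,* **8**. arXiv:1405.4980.

CESA-BIANCHI, N., CONCONI, A. AND GENTILE, C. (2005). A second-order perceptron algorithm. *SIAM Journal on Computing,* **34**, 640–668.

COHEN, M.B. AND PENG, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proceedings of the 47th ACM Symposium on Theory of Computing.* arXiv:1412.0588.

ENE, A. AND NGUYEN, H.L. (2026). A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403.

GRÜNBAUM, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics,* **10**, 1257–1261.

KHACHIYAN, L.G. AND TODD, M.J. (1993). On the complexity of approximating the maximal inscribed ellipsoid for a polytope. *Mathematical Programming,* **61**, 137–159.

LEE, Y.T. AND SIDFORD, A. (2019). Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.

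LEE, Y.T., SIDFORD, A. AND WONG, S.C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *Proceedings of the 56th Symposium on Foundations of Computer Science* (pp. 1049–1065).

LEWIS, D.R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica,* **63**, 207–212.

MAASS, W. AND TURÁN, GY. (1994). How fast can a threshold gate learn? In S.J. Hanson, G.A. Drastal and R.L. Rivest (Eds.), *Computational learning theory and natural learning systems.* Cambridge, MA: MIT Press.

MUROGA, S. (1971). *Threshold logic and its applications.* New York: Wiley.

NOVIKOFF, A.B.J. (1962). On convergence proofs on perceptrons. *Proceedings of the Symposium on the Mathematical Theory of Automata* (pp. 615–622).

OBOZOV, M. AND GASNIKOV, A. (2026). Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.

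SCHRIJVER, A. (1986). *Theory of linear and integer programming.* New York: Wiley.

TARASOV, S.P., KHACHIYAN, L.G. AND ERLIKH, I.I. (1988). The method of inscribed ellipsoids. *Soviet Mathematics Doklady,* **37**, 226–230.

VAIDYA, P.M. (1989). A new algorithm for minimizing convex functions over convex sets. *Proceedings of the 30th Symposium on Foundations of Computer Science* (pp. 338–343). Journal version: *Mathematical Programming,* **73** (1996), 291–341.

## Appendix

The following argument is classical (see Muroga (1971)). A version of it is Lemma A1 of Maass and Turán (1994).

**Proof of Lemma 3.1.** Let $C=\{\mathbf x\in X\mid\mathbf v^T\mathbf x\ge t\}$. Since $X$ is finite, we can lower $t$ slightly and then scale $(\mathbf v,t)$ so that $\mathbf v^T\mathbf x-t\ge1$ on $C$ and $\mathbf v^T\mathbf x-t\le-1$ on $X\setminus C$. Write $(\mathbf v,-t)=\mathbf y-\mathbf z$, where all coordinates of $\mathbf y$ and $\mathbf z$ are at least 1. Then $(\mathbf y,\mathbf z)$ lies in the polyhedron

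$$P=\{\mathbf u\in\mathbf R^D\mid\mathbf u^T\mathbf a\ge1\text{ for all }\mathbf a\in E\}.$$

As $P$ is nonempty and contained in the positive orthant, it has a vertex $\mathbf u$. This vertex solves $D$ linearly independent equations $\mathbf u^T\mathbf a=1$ whose coefficients are integers of absolute value at most $n$. By Cramer's rule, $|u_j|\le D!\,n^D\le(Dn)^D$ for all $j$. Hence $1\le\mathbf u^T\mathbf a\le(Dn)^{D+1}=R$ for every $\mathbf a\in E$. Finally, each $\mathbf a\in E$ is a nonzero integer vector with entries of absolute value at most $n$, so $1\le|\mathbf a|\le Dn\le R$. □
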